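\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title[Worst case bounds for Toeplitz systems and polynomials]
{Worst case bounds for Toeplitz systems and polynomials with integer coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An invertible $n\times n$ integer matrix with entries bounded by $H$ has
condition number at most $n(H\sqrt n)^n$. We construct Toeplitz matrices
in this class with condition number at least
$\bigl(\frac{H}{80}\sqrt{n/\log(nH)}\bigr)^n$. If the entries are restricted
to two fixed integers, such as $0$ and $1$, the worst condition number of an
invertible Toeplitz matrix is still $n^{(1/2+o(1))n}$.

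The same method shows that, for fixed height, the least distance between
distinct roots of two integer polynomials of degree at most $d$ is
$d^{-(1+o(1))d}$. We also give counterexamples to two proposed lower
bounds for the gap between the moduli of the roots of an integer
polynomial, the quantity that governs Graeffe iteration.
\end{abstract}

\maketitle

\section{Introduction}

Numerical analysis measures a problem instance by its dimension and its
condition number. Classical complexity measures it by its number of bits.
Malajovich~\cite{M99} connected the two measures by bounding the condition
number of non-degenerate integer instances of several standard problems.
One would like to know whether bounds of this kind describe instances that
really occur.

For general linear systems they do. Hadamard's inequality puts a factor
$n^{n/2}$ in the bound, even for matrices of zeros and ones. Graham and
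Sloane~\cite{GS} raised the problem of finding the worst such matrices.
Alon and V\~u~\cite{AV}, building on H{\aa}stad~\cite{HASTAD}, showed that
this factor is needed.

Those examples are chosen among $2^{n^2}$ matrices. Many numerical problems
have far fewer data. There are only $2^{2n-1}$ Toeplitz matrices of zeros
and ones, and only $3^{d+1}$ polynomials of degree at most $d$ with
coefficients $0,\pm1$. Counting therefore suggests a simply exponential
worst case, and suggests that the factor coming from Hadamard's inequality
is an artifact of the proof.

We show that it is not an artifact. The following problems are treated:
\begin{enumerate}
\item Solving a Toeplitz system of linear equations.
\item Separating the roots of two univariate polynomials.
\item Separating the moduli of the roots of one polynomial by Graeffe
iteration.
\end{enumerate}
For the first two we determine the logarithm of the worst case
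asymptotically, including the leading constant. For the third we give
examples, but no matching bound.

The constructions for the first two problems start from a $2\times2$ matrix
of polynomials of degree $D$ with small coefficients. Its determinant is
arranged to have a simple form and coefficients almost as large as $D$.
A Pad\'e approximation identity turns such a matrix into an ill-conditioned
Toeplitz system. Applied to a suitable vector, such a matrix also produces
two polynomials with very close roots.

All the examples are highly structured. They show how far an a priori bound
can be improved, and say nothing about typical inputs.

\section{Statement of main results}

\begin{notation}
The \emph{height} $H(f)$ of an integer polynomial is the largest absolute
value of its coefficients, and $\|f\|_1$, $\|f\|_2$ are the usual norms of
its coefficient vector. Logarithms are natural unless a base is shown.
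The condition number of an invertible matrix is
\[
\kappa(A)=\|A\|_2\,\|A^{-1}\|_2 .
\]
\end{notation}

\subsection{Toeplitz equation solving}

A matrix is \emph{Toeplitz} if $A_{ij}$ depends only on $i-j$. By
\cite[Theorem~1]{M99}, every invertible $n\times n$ integer matrix with
entries bounded by $H$ satisfies
\begin{equation}\label{upper}
\kappa(A)\le n\,(H\sqrt n)^n .
\end{equation}
The examples of~\cite{AV} have entries in $\{0,1\}$ or in $\{-1,1\}$ and
condition number at least $n^{n/2}2^{-(2+o(1))n}$, but they are not Toeplitz.
Toeplitz matrices whose condition number grows exponentially are well
known~\cite{BG}. We know of no earlier family with bounded integer entries
and faster growth.

\begin{theorem}\label{th1}
For all integers $n\ge2$ and $H\ge1$ there is an invertible $n\times n$
Toeplitz matrix $A$, with integer entries of absolute value at most $H$,
such that
\[
\kappa(A)\ge\left(\frac{H}{80}\sqrt{\frac{n}{\log(nH)}}\right)^{n}.
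\]
\end{theorem}

Together with \eqref{upper}, this shows that the worst Toeplitz condition
number is $(H\sqrt n)^{(1+o(1))n}$ as $n\to\infty$, uniformly in $H$.
For $H=1$ the theorem uses the three values $0,\pm1$. Any two values are
enough for the same exponent.

\begin{theorem}\label{th2}
Let $r\ne s$ be fixed integers. As $n\to\infty$, the largest condition number
of an invertible $n\times n$ Toeplitz matrix with entries in $\{r,s\}$ is
\[
n^{(1/2+o(1))\,n}.
\]
\end{theorem}

Reversing the order of the columns preserves $\kappa$. Hence both theorems
also hold for Hankel matrices, which are symmetric.

\subsection{Separating the roots of two polynomials}

Let $\delta(d,H)$ be the least distance between two distinct complex numbers,
each of which is a root of some non-zero integer polynomial of degree at most
$d$ and height at most $H$.

For fixed $d$ and large $H$, Liouville's inequality is
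sharp~\cite{BM,BUGEAUD}. For fixed $H$ and large $d$, the classical
estimates give $\delta(d,H)\ge d^{-O(d)}$. Hochman~\cite[Question~1.10]{HOCHMAN}
asked whether $\delta(d,1)$ is bounded below by an exponential in $d$. His
motivation was a problem on Bernoulli convolutions, later solved by
Varj\'u~\cite{VARJU} in another way. We determine the exact rate, which
excludes such a bound.

\begin{theorem}\label{th3}
For every fixed integer $H\ge1$, as $d\to\infty$,
\[
\delta(d,H)=d^{-(1+o(1))\,d}.
\]
This rate is attained by real roots of two polynomials with coefficients
in $\{-1,0,1\}$.
\end{theorem}

\subsection{Graeffe iteration}

A Graeffe step squares the roots of a polynomial $f$. The number of steps
needed to separate their moduli is governed by
\[
\nu(f)=\min_{|\zeta|>|\zeta'|>0}\frac{|\zeta|}{|\zeta'|}-1,
\]
where $\zeta,\zeta'$ range over the roots. To bring every such ratio up to
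$2$ takes $\log_2\nu(f)^{-1}+O(1)$ steps when $\nu(f)\le1$.

The step count given after \cite[Theorem~7]{M99} rests on the estimate
$\nu(f)>(8H(f))^{-2d}$ for integer polynomials of degree $d$. (In the printed
statement the minimum is a maximum and $\nu$ is inverted. We quote the form
that the step count needs.) This estimate fails.

\begin{theorem}\label{th4}
For all large $d$ there is a monic polynomial $f$ of degree at most $d$,
with coefficients in $\{-1,0,1\}$, such that
\[
0<\nu(f)\le d^{-(1/2-o(1))\,d}.
\]
\end{theorem}

Now let the degree be fixed and the height large. Two distinct moduli of
real roots can differ by as little as a constant times $H^{-(d-1)}$, and no
less~\cite{BDPS}. Allowing complex roots, Bugeaud, Dujella, Fang, Pejkovi\'c
and Salvy~\cite{BDFPS} reached $H^{-(d+1)}$ for $3\le d\le6$. They
tentatively suggested that $d+1$ is the true exponent in every degree.
The next result refutes this for every even $d\ge16$.

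\begin{theorem}\label{th5}
Let $d\ge6$ be even. There are a constant $C_d$ and integer polynomials $f$
of degree $d$ and arbitrarily large height, with roots $\zeta,\zeta'$ such
that
\[
0<\bigl|\,|\zeta|-|\zeta'|\,\bigr|\le C_d\,H(f)^{-(4d-11)/3}.
\]
\end{theorem}

\section{Background material}

Theorem~\ref{th1} uses the complementary pairs of Golay and
Shapiro~\cite{GOLAY,RUDIN}.

\begin{proposition}\label{golay}
Let $L$ be a power of $2$. There are polynomials $P,Q$ of degree $L-1$, with
all coefficients $\pm1$ and $P(0)=Q(0)=1$, such that
\[
PP^*+QQ^*=2L\,x^{L-1},
\]
where $P^*(x)=x^{L-1}P(1/x)$, and likewise for $Q$.
\end{proposition}

They are obtained from $P=Q=1$ by repeating the step
$(P,Q)\mapsto(P+x^LQ,\,P-x^LQ)$.

For entries in $\{0,1\}$ we use instead the Sidon set of Erd\H{o}s and
Tur\'an~\cite{ET}.

\begin{proposition}\label{sidon}
Let $p>2w$ be a prime. For $1\le s\le w$, let $\eta_s$ be the least positive
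residue of $s^2$ modulo $p$. Then the $\eta_s$ are distinct, and for $s\ne t$
the vector $(s-t,\eta_s-\eta_t)$ determines the ordered pair $(s,t)$.
\end{proposition}

Both claims follow from $\eta_s-\eta_t\equiv(s-t)(s+t)\pmod p$ and
$0<s+t<p$.

Finally, let $M(f)$ be the Mahler measure: the absolute value of the leading
coefficient, times the product of the moduli of the roots outside the unit
circle. It is multiplicative, and is at least $1$ on non-zero integer
polynomials. We need two standard inequalities and Mahler's separation
bound~\cite{MAHLER}.

\begin{proposition}\label{mahler}
If $f\ne0$ has degree $d$, then $2^{-d}\|f\|_1\le M(f)\le\|f\|_2$.
If moreover $f$ has integer coefficients, $d\ge2$, and the roots are simple,
then any two of them are at distance at least $d^{-(d+2)/2}M(f)^{1-d}$.
\end{proposition}

\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{th1}}

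The first lemma is a form of the classical block structure of the Pad\'e
table~\cite{GRAGG}. We prove the version that we need.

\begin{lemma}\label{pade}
Let $f$ and $R$ be real power series with
\[
f=\frac pq+x^{\omega}R ,
\]
where $p,q$ are polynomials, $q(0)\ne0$ and $R(0)\ne0$. Suppose that
$\deg p\le\sigma$ and $\deg q\le\rho$, with $\sigma\ge0$, and that
\[
\rho<n\le\omega-\sigma,\qquad \omega\ge2n .
\]
Then there is an invertible $n\times n$ Toeplitz matrix $A$, whose entries
are coefficients of $f$, such that the first $n-\rho$ coefficients of $1/R$
are entries of $A^{-1}$.
\end{lemma}

\begin{proof}
Cancelling common factors and lowering $\rho$, we may assume that $p,q$ are
coprime and $\rho=\deg q$. Put $m=n-\rho$ and
\[
A=(f_{\omega-\rho+i-j})_{0\le i,j<n}.
\]
All the indices are positive. Identify vectors with polynomials $v$ of
degree less than $n$. Then $Av$ lists the coefficients of $fv$ of orders
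$\omega-\rho,\dots,\omega+m-1$.

If $v=qu$ with $\deg u<m$, then $fv=pu+x^\omega Rv$ and
$\deg(pu)<\omega-\rho$. Therefore
\begin{equation}\label{action}
Av=(\,\underbrace{0,\dots,0}_{\rho}\,;\ Rv \bmod x^m\,).
\end{equation}

Suppose that $Av=0$. Divide $pv=qh+h_1$, with $\deg h_1<\rho$. Since
$\deg h\le\sigma+n-1-\rho<\omega-\rho$, the first $\rho$ coordinates of $Av$
are consecutive coefficients of $h_1/q$. The coefficients of $h_1/q$ satisfy
a linear recurrence of order $\rho$. It can be run in both directions,
because $q(0)\ne0$ and $\deg q=\rho$. Hence $h_1=0$, and so $v=qu$ with
$\deg u<m$. Now \eqref{action} gives $x^m\mid Rqu$, whence $v=0$. Thus $A$ is
invertible.

Take $u=(Rq)^{-1}\bmod x^m$ and $v=qu$. By \eqref{action}, $Av$ is a vector of
the canonical basis. So $v$ is a column of $A^{-1}$, and
$v\equiv1/R\pmod{x^m}$.
\end{proof}

The next lemma is the main step. The exponent of $W$ that it produces,
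about $n/2$, is what makes the final result sharp.

\begin{lemma}\label{transfer}
Let $a,b,c,e\in\Z[x]$ have degree at most $D\ge1$ and height at most $H$.
Assume that
\[
a(0)=c(0)=0,\qquad b(0)=1,\qquad ae-bc=\pm Wx^K,\qquad W\ge10H .
\]
Let $n\ge100D$ and $\tau\in\R$. There is an invertible $n\times n$ Toeplitz
matrix $A$ with
\[
\max_{i,j}|(A^{-1})_{ij}|\ge(nH)^{-4}\,(W^2/2)^{n/4-13D},
\]
in which every entry has the form $\tau+t$, where $t$ is $0$, $1$, or a
coefficient of one of $a,b,c,e$.
\end{lemma}

\begin{proof}
Write $\Delta=ae-bc$, and note that $0\le K\le2D$. Set
\begin{align*}
F&=a+by+cy^3+ey^4,\\
q&=q_0-\Delta a\,y+\Delta b\,y^2-(b^2e+ac^2)\,y^3,
\qquad q_0=b^3+a^2c .
\end{align*}
The coefficients of $y^2,y^3,y^4,y^5$ in $qF$ are
\begin{align*}
-\Delta ab+\Delta ba&=0,\\
q_0c+\Delta b^2-a(b^2e+ac^2)&=0,\\
q_0e-\Delta ac-b(b^2e+ac^2)&=0,\\
-\Delta ae+\Delta bc&=-\Delta^2 .
\end{align*}
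Hence, with $p=q_0a+(q_0b-\Delta a^2)y$,
\begin{equation}\label{identity}
qF\equiv p-\Delta^2y^5\pmod{y^6}.
\end{equation}

Substitute $y=x^N$, where $N=\lfloor n/4\rfloor+3D$. Then $q(0)=q_0(0)=1$,
$\deg q\le3N+3D$ and $\deg p\le N+4D$. Define
\[
f=x^n\bigl(F+x^{5N+2K-1}\bigr)+\frac{\tau}{1-x}.
\]
The four blocks of $F$ and the added monomial do not overlap, so the
coefficients of $f$ have the required form. By \eqref{identity},
\[
f=\frac{x^n(1-x)p+\tau q}{(1-x)q}+x^\omega R,\qquad \omega=n+5N+2K-1,
\]
where
\begin{equation}\label{remainder}
R\equiv1-\frac{W^2x}{q_0}\pmod{x^{N-2K+1}} .
\end{equation}

Apply Lemma~\ref{pade} with $\sigma=n+N+4D+1$ and $\rho=3N+3D+1$. The
numerator has degree at most $\sigma$ because $n\ge2N$. Also
$\omega\ge2n$ and $\omega-\sigma\ge4N-4D-2\ge n$. Finally, the integer
$m=\lceil n/4\rceil-13D$ satisfies
\[
3D<m\le\min(n-\rho,\ N-2K+1).
\]
We obtain an invertible Toeplitz matrix $A$ such that the coefficients of
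$v=R^{-1}\bmod x^m$ are entries of $A^{-1}$.

It remains to show that $v$ is large. Put $\chi=q_0-W^2x$. By
\eqref{remainder}, $\chi v\equiv q_0\pmod{x^m}$. As $\deg q_0\le3D<m$,
\begin{equation}\label{tail}
\chi v=q_0+x^mh,\qquad \|h\|_1\le\|\chi\|_1\|v\|_1 .
\end{equation}
On the interval $0\le x\le2/W^2$ we have $x\le1/(50H)$. There $|a|$, $|c|$ and
$|b-1|$ are at most $Hx/(1-x)\le1/49$, so $1/2\le q_0\le3/2$. Thus $\chi$
changes sign, and has a zero $\gamma$ in this interval. Evaluating
\eqref{tail} at $\gamma$ gives
\[
\tfrac12\le(2/W^2)^m\,\|\chi\|_1\,m\max_i|v_i| .
\]
Since $W\le2(D+1)H^2$, we have $\|\chi\|_1\le6(D+1)^3H^4\le n^3H^4$.
Moreover $2m\le n$, and the bound follows.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th1}]
Let $\ell=\log(nH)$. If $n<6400\,\ell$, take the bidiagonal matrix with $1$
on the diagonal and $-H$ below it. Its inverse has an entry $H^{n-1}$, so
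its condition number is at least $H^n$, which is enough.

Otherwise $\ell\ge1$, and there is a power of two $L\ge8$ with
\[
\frac{n}{800\,\ell}<L\le\frac{n}{400\,\ell}.
\]
With $P,Q$ from Proposition~\ref{golay}, put
\[
\begin{pmatrix}a&b\\c&e\end{pmatrix}=
\begin{pmatrix}1+Hx&x^2\\1&x^2-Hx^3\end{pmatrix}
\begin{pmatrix}P(x^4)&Q(x^4)\\-Q^*(x^4)&P^*(x^4)\end{pmatrix}
\begin{pmatrix}x&0\\0&1\end{pmatrix}.
\]
The terms in each row of the first factor have distinct exponents modulo
$4$. Hence $a,b,c,e$ have height at most $H$. Their degrees are at most
$D=4L$, and $a(0)=c(0)=0$, $b(0)=1$. The determinant is $-2LH^2x^{4L+1}$.

Lemma~\ref{transfer} applies with $W=2LH^2$ and $\tau=0$. An invertible
integer matrix has norm at least $1$, and $W^2/2\ge(H\sqrt L)^4$. Therefore
\[
\kappa(A)\ge(nH)^{-4}(H\sqrt L)^{n-208L}
\ge e^{-4\ell-208L\ell}(H\sqrt L)^n\ge e^{-n}(H\sqrt L)^n .
\]
(In this line and the next, $e=2.718\ldots$) Since $L>n/(800\ell)$ and
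$e\sqrt{800}<80$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th2}}

We need a substitute for Proposition~\ref{golay} without negative
coefficients. The following lemma provides it, and will be used again for
Theorems~\ref{th3} and~\ref{th4}. Its point is that the degree grows like
$(32w)^k$, although each of the $k$ factors in the construction has about
$w^2$ terms.

\begin{lemma}\label{product}
Let $G\in\Z[x]$ have $w=\|G\|_1\ge2$, and let $k\ge1$. There is a $2\times2$
matrix $T$ of non-zero polynomials such that:
\begin{enumerate}
\item $\det T=x^KG^k$ for some $K\ge0$.
\item The entries have degree at most $(k\deg G+3)(32w)^{k+1}$.
\item Their coefficients lie in $\{-1,0,1\}$, and in $\{0,1\}$ if $G$ has no
negative coefficient.
\item The exponents of any two terms, in the same entry or in different
entries, differ by at least $3$.
\end{enumerate}
\end{lemma}

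\begin{proof}
Write $G=\sum_{s=1}^w\varepsilon_s$, where each $\varepsilon_s$ is a signed
power of $x$, without cancellation. Choose a prime $p$ with $2w<p<4w$, and
let $\eta_s$ be as in Proposition~\ref{sidon}. In two new variables $u,v$,
define
\begin{gather*}
B=\sum_s\varepsilon_su^sv^{\eta_s},\qquad C=\sum_su^{-s}v^{-\eta_s},\\
E=BC-G=\sum_{s\ne t}\varepsilon_su^{s-t}v^{\eta_s-\eta_t},
\qquad
Y(u,v)=\begin{pmatrix}C&E\\1&B\end{pmatrix}.
\end{gather*}
Then $\det Y=G$. Take independent variables $u_0,\dots,u_k$ and
$z_0,\dots,z_k$, put $Z_i=\operatorname{diag}(1,z_i)$, and form
\[
\Pi=Z_0\,Y(u_0,u_1)\,Z_1\,Y(u_1,u_2)\,Z_2\cdots Y(u_{k-1},u_k)\,Z_k .
\]
Thus $\det\Pi=z_0\cdots z_k\,G^k$.

Index rows and columns by $0,1$. A term in the expansion of an entry of
$\Pi$ is specified by states $\sigma_0,\dots,\sigma_k\in\{0,1\}$ and, for each
$1\le i\le k$, a summand of the $(\sigma_{i-1},\sigma_i)$ entry of the $i$-th
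factor $Y$. We claim that the exponents of the $u_i$ and $z_i$ determine all
these choices.

The exponent of $z_i$ is $\sigma_i$. Let the $i$-th summand contain
$u_{i-1}^{\lambda_i}u_i^{\mu_i}$, and set $\mu_0=\lambda_{k+1}=0$. The exponent
of $u_i$ is $\mu_i+\lambda_{i+1}$, so it is enough to recover one of these two
numbers for each $i$. If $\sigma_{i-1}=\sigma_i$, the summand comes from $B$ or
$C$, and each of $\lambda_i,\mu_i$ determines the other. If
$(\sigma_{i-1},\sigma_i)=(1,0)$, both are zero.
\begin{itemize}
\item When $\sigma_i=0$, we recover $\mu_i$ by increasing induction on $i$.
It is zero if $i=0$ or $\sigma_{i-1}=1$. If $\sigma_{i-1}=0$, we already know
$\mu_{i-1}$, hence $\lambda_i$, hence $\mu_i$.
\item When $\sigma_i=1$, we recover $\lambda_{i+1}$ by decreasing induction
on $i$. It is zero if $i=k$ or $\sigma_{i+1}=0$. If $\sigma_{i+1}=1$, we already
know $\lambda_{i+2}$, hence $\mu_{i+1}$, hence $\lambda_{i+1}$.
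\end{itemize}
All the pairs $(\lambda_i,\mu_i)$ are now known. By Proposition~\ref{sidon}
they determine the summands, including those taken from $E$. This proves
the claim.

Multiply $\Pi$ by $(u_0\cdots u_k)^{2p}$, so that the exponent of each $u_i$
lies in $[0,4p)$. With $\ell=k\deg G+3$, substitute
\[
z_i=x^{\ell(8p)^i},\qquad u_i=x^{2\ell(8p)^i},
\]
and call the result $T$. Each term becomes $\pm x^{\ell\iota+j}$, with
$0\le j\le\ell-3$ and $0\le\iota<(8p)^{k+1}$. The digits of $\iota$ in base
$8p$ encode the exponents of the $u_i$ and $z_i$. By the claim, different
terms have different $\iota$. Properties (1)--(4) follow. Every entry is
non-zero, because every entry of $Y$ has at least one summand.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th2}]
The upper bound is \eqref{upper}. For the lower bound, fix an integer $w\ge2$
and let $n\to\infty$. Let $k$ be the largest integer with
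\[
D:=7(32w)^{k+1}\le n/\log n ,
\]
so that $k\sim\log n/\log(32w)$. Apply Lemma~\ref{product} to the constant
$G=w$, and call the entries $a,b,c,e$. If $x^t$ is the lowest term of $b$,
replace them by
\[
xa,\qquad x^{-t}b,\qquad x^{t+1}c,\qquad e .
\]
This multiplies the determinant by $x$. The new polynomials have coefficients
in $\{0,1\}$. For large $n$ they satisfy the hypotheses of
Lemma~\ref{transfer} with $H=1$ and $W=w^k$.

Take $\tau=r/(s-r)$ in that lemma. The matrix $A'=(s-r)A$ has entries in
$\{r,s\}$, and $\kappa(A')\ge|s-r|^{-1}\max|(A^{-1})_{ij}|$. Since $D=o(n)$,
\[
\log\kappa(A')\ge\Bigl(\frac12-o(1)\Bigr)nk\log w
=\Bigl(\frac12-o(1)\Bigr)\frac{\log w}{\log(32w)}\,n\log n .
\]
As $w$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

Let $g=1-x-x^2$ and $\theta=(1+\sqrt5)/2$. The positive root of $g$ is
$\beta=1/\theta$, which lies inside $I=[0.6,\,0.7]$. We first find multiples of
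$g^j$ with small norm. This is a standard use of the box principle; compare
\cite{BV}.

\begin{lemma}\label{siegel}
For $j\ge3$ there is a non-zero $G\in\Z[x]$, divisible by $g^j$, with
$\log\|G\|_1\le j\log\theta+O(\log j)$.
\end{lemma}

\begin{proof}
Let $L=j^2$. Consider the $X^L$ polynomials $F$ of degree less than $L$ with
coefficients in $\{0,\dots,X-1\}$. For $0\le i<j$, write
$F^{(i)}(\beta)=\xi+\xi'\beta$ with $\xi,\xi'\in\Z$. The coefficient of $\beta$ in
$\beta^t$ is, up to sign, a Fibonacci number at most $\theta^t$. Hence
\[
|\xi'|\le XL^j\theta^L,\qquad|\xi+\xi'\beta|\le XL^j .
\]
So $F^{(i)}(\beta)$ takes at most $9X^2L^{2j}\theta^L$ values.

If $X^{j-2}>9j^{4j}\theta^{j^2}$, then $X^L>(9X^2L^{2j}\theta^L)^j$, and two of the
polynomials agree to order $j$ at $\beta$. Their difference $G$ is divisible
by $g^j$ and has $\|G\|_1\le j^2X$. The least admissible $X$ has
$\log X=j\log\theta+O(\log j)$.
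\end{proof}

The second case of the next lemma is for Theorem~\ref{th4}.

\begin{lemma}\label{close}
Fix $0<\epsilon<1$. For all large $d$ there are non-zero polynomials $P,Q$ of
degree at most $d$, with coefficients in $\{-1,0,1\}$, with the following
property. If $(f_1,f_2)$ is either of the pairs
\[
(P,\,Q),\qquad(P+\sqrt x\,Q,\ P-\sqrt x\,Q),
\]
then $f_1,f_2$ have respective zeros $\alpha_1,\alpha_2\in I$ such that
\[
0<|\alpha_1-\alpha_2|\le d^{-(1-\epsilon)d}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{siegel}, we can fix $j$ and a non-zero multiple $G$ of $g^j$
such that $w=\|G\|_1\ge2$ satisfies
\begin{equation}\label{choice}
j\log\theta>(1-\epsilon)\log(32w).
\end{equation}
Let $k$ be the largest integer with
\[
D:=(k\deg G+3)(32w)^{k+1}\le d/\log d ,
\]
so that $k\sim\log d/\log(32w)$. Let $a,b,c,e$ be the entries given by
Lemma~\ref{product}. Put $N=d-D$ and
\[
P=ag+bx^N,\qquad Q=cg+ex^N .
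\]
By Lemma~\ref{product}(4), and since $N>D+2$, no two terms overlap. So the
coefficients are in $\{-1,0,1\}$.

In both cases $f_i=a_ig+b_ix^N$. Here $(a_i,b_i)$ are either the rows $(a,b)$
and $(c,e)$, or the two pairs $(a\pm\sqrt x\,c,\ b\pm\sqrt x\,e)$. Accordingly,
\begin{equation}\label{cross}
a_1b_2-a_2b_1=x^KG^k\quad\text{or}\quad-2x^{K+1/2}G^k .
\end{equation}
Each $a_i$ and $b_i$ is a non-empty sum of terms $\pm x^t$, with
$0\le t\le D+1$ and exponents at least $5/2$ apart. On $I$ we have
$x^{5/2}/(1-x^{5/2})<0.7$, so the lowest term dominates and
\[
2^{-D-3}\le|a_i|,\,|b_i|\le2 .
\]
Their derivatives are bounded on $I$ by an absolute constant.

Since $D=o(N)$, the functions
\[
g_i=f_i/a_i=g+x^Nb_i/a_i
\]
tend to $g$ uniformly on $I$, together with their derivatives. Now
$g'\le-2.2$ on $I$. So for large $d$ we have $g_i'\le-2$, each $g_i$ has a
unique zero $\alpha_i\in I$, and $\alpha_i\to\beta$. Moreover,
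\[
0<|g(\alpha_1)|\le2^{D+4}\alpha_1^N=\theta^{-(1+o(1))d}.
\]
The polynomial $G$ is fixed and divisible by $g^j$, and $\beta$ is an isolated
zero of it. Hence, for large $d$,
\[
0<|G(\alpha_1)|\le\theta^{-(1-o(1))jd}.
\]
We have $g_2-g_1=x^N(a_1b_2-a_2b_1)/(a_1a_2)$. By \eqref{cross},
\[
0<|g_2(\alpha_1)|\le2^{2D+7}\,|G(\alpha_1)|^k\le\theta^{-(1-o(1))jkd}.
\]
Therefore $\alpha_1\ne\alpha_2$. As $|\alpha_1-\alpha_2|\le|g_2(\alpha_1)|/2$,
\[
\log\frac1{|\alpha_1-\alpha_2|}\ge(1-o(1))\,\frac{j\log\theta}{\log(32w)}\,d\log d ,
\]
and \eqref{choice} completes the proof.
\end{proof}

\begin{proof}[End of the Proof of Theorem~\ref{th3}]
Lemma~\ref{close} gives $\delta(d,H)\le d^{-(1-o(1))d}$, with real roots and
height one. The reverse inequality is a resultant estimate. We include it
because the constant matters and the polynomials may have a common factor.

Let $P(\alpha)=Q(\alpha')=0$ with $0<|\alpha-\alpha'|\le1$, where $P,Q$ are
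non-zero, of degree at most $d$ and height at most $H$. Put
$\Lambda=H\sqrt{d+1}$, which bounds $\|P\|_2$ and $\|Q\|_2$. If both roots lie
outside the unit disc, inverting them reduces their distance and reverses
the polynomials. So by symmetry we may assume $|\alpha|\le1$ and
$|\alpha'|\le2$.

If one of $P,Q$ vanishes at both points, apply Proposition~\ref{mahler} to its
square-free part. This gives
\[
|\alpha-\alpha'|\ge d^{-(d+2)/2}\Lambda^{-d}=d^{-(1+o(1))d}.
\]

Otherwise write $P=\Gamma P_1$ and $Q=\Gamma Q_1$ in $\Z[x]$, with $P_1,Q_1$
coprime over $\mathbb Q$. Then $P_1(\alpha)=Q_1(\alpha')=0$. The equation
\[
UP+VQ=\Gamma,\qquad\deg U,\ \deg V<d,
\]
is a consistent integer linear system in $2d$ unknowns, whose columns have
norm at most $\Lambda$. Apply Cramer's rule and Hadamard's inequality to a
maximal non-singular square subsystem. We get a solution with all
coefficients at most $\|\Gamma\|_2\Lambda^{2d}$ in absolute value.

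Dividing by $\Gamma$ and evaluating at $\alpha$,
\[
1=|V(\alpha)|\,|Q_1(\alpha)-Q_1(\alpha')|
\le d\,\|\Gamma\|_2\Lambda^{2d}\cdot d\,2^d\,\|Q_1\|_1\,|\alpha-\alpha'| .
\]
By Proposition~\ref{mahler}, $\|\Gamma\|_2\|Q_1\|_1\le2^dM(Q)\le2^d\Lambda$. Hence
\[
|\alpha-\alpha'|\ge d^{-2}\,4^{-d}\,\Lambda^{-2d-1}=d^{-(1+o(1))d}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th4}}

Apply Lemma~\ref{close} in degree $d'=\lfloor(d-1)/2\rfloor$, and set
\[
f(x)=\pm\bigl(P(x^2)+xQ(x^2)\bigr),
\]
with the sign that makes $f$ monic. Its coefficients are in $\{-1,0,1\}$ and
its degree is at most $d$. By the second case of the lemma, $\sqrt{\alpha_1}$
and $-\sqrt{\alpha_2}$ are roots of $f$. They have different moduli, and
$\alpha_1,\alpha_2\in I$. Therefore
\[
0<\nu(f)\le|\alpha_1-\alpha_2|\le(d')^{-(1-\epsilon)d'}.
\]
Since $\epsilon$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th5}}

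Let $N=d-3$, which is odd and at least $3$. For a large integer $h$, put
\[
F=1+h^2x^2-x^N\Bigl(\frac{N+1}2+\frac{N-1}2\,h^2x^2\Bigr),
\qquad f=(hx-1)F .
\]
Then $f$ has integer coefficients and degree $d$, and $H(f)$ lies between
$h^3$ and a constant times $h^3$. One root is $\zeta'=1/h$.

We look for a root of the form $\zeta=i\exp(u)/h$, with $u$ small. The
equation $F(\zeta)=0$ becomes
\[
\frac{\sinh u}{\psi(u)}=\sigma,
\]
where
\[
\psi(u)=\exp(Nu)\,(\cosh u-N\sinh u),\qquad \sigma=-\tfrac12\,i^Nh^{-N}.
\]
We have $\psi(0)=1$ and $\psi'(u)=(1-N^2)\exp(Nu)\sinh u$. Hence
\[
\frac{\sinh u}{\psi(u)}=u+r_3u^3+r_4u^4+O(u^5),\qquad r_4=\frac{N(N^2-1)}3 ,
\]
with $r_3$ real. For small $\sigma$, the inverse function gives a solution
\[
u=\sigma-r_3\sigma^3-r_4\sigma^4+O(\sigma^5).
\]
Since $N$ is odd, $\sigma$ is purely imaginary, and so
$\operatorname{Re}u\sim-r_4h^{-4N}/16$. As $h\to\infty$,
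\[
|\zeta'|-|\zeta|\sim\frac{N(N^2-1)}{48}\,h^{-4N-1}.
\]
It remains to note that $4N+1=4d-11$. \qed

\section{Further comments}

For a Toeplitz matrix of zeros and ones, the input has $2n-1$ bits, while
$\log_2\kappa$ can be about $\frac12n\log_2n$. So the passage from bit size to
condition number in~\cite{M99} loses a logarithmic factor that cannot be
recovered, even for this structured problem.

For $H=1$, Theorem~\ref{th1} falls short of \eqref{upper} by a factor
$(C\log n)^{n/2}$, whereas the unstructured examples of~\cite{AV} fall short
only by $C^n$. The loss comes from taking $D$ of order $n/\log n$ in
Lemma~\ref{transfer}, and we do not know whether it is necessary. The
construction does not give symmetric Toeplitz matrices or circulants.

Theorem~\ref{th3} is about roots of two polynomials. It does not determine the
corresponding constant for two roots of a single polynomial.

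The proof of \cite[Theorem~7]{M99} bounds the degree of the field generated
by the moduli of two roots by $d$. That degree can be much larger, and
Theorem~\ref{th4} shows that the estimate itself cannot be saved. Graeffe
iteration still separates distinct moduli in polynomially many steps,
because there are valid lower bounds for their difference, with an exponent
of order $d^3$; see~\cite{BDFPS} and the references there. Between that
exponent and the one in Theorem~\ref{th5}, the truth is not known.

\end{document}
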